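# Multi-slots Online Matching with High Entropy: A Sharp Threshold for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-slots online matching with high entropy, $T$ requests arrive in random order. Each must be served with $N$ advertisements under $K$ hard budgets, and an entropy term of weight $\alpha$ rewards diversity. The general regret guarantees for this problem, including the $O((\sqrt K+\log T)\sqrt T)$ bound of Lu, Wu and Zhong (2022), do not use the curvature of the entropy. We propose an Online Newton method for Multi-slots Allocation (ON-MA) with regret $O(K\log T+\sqrt{S\log(K+1)})$, where $S\le T$ counts the requests whose optimal allocation nearly exhausts a slot constraint. No non-degeneracy, dual growth or distributional assumption is needed. Matching lower bounds reveal an explicit threshold $\alpha^*$. For $T\ge K^3$, the minimax regret is $\Theta(K\log T)$ if $\alpha\ge\alpha^*$ and $\Theta(\sqrt{T\log(K+1)})$ if $\alpha<\alpha^*$. With a single slot, $\alpha^*=0$.

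## 1. Introduction

Advertising and recommendation platforms fill several positions of a page at once, under budgets that last for a whole campaign. To keep the displayed items diverse, an entropy term is often added to the revenue (Zhong et al., 2015; Agrawal et al., 2018).

Lu et al. (2022) formulated this problem for multiple slots. Their algorithm OG-MA updates resource prices by subgradient descent. It computes the best fractional allocation by Efficiency Pooling Projection (EPP) and rounds it by Roulette Swapping Allocation (RSA). Their main result, Theorem 5.3, bounds its regret in the random permutation model by
$$O(\sqrt{KT}+\sqrt T\log T+K\log T).\tag{1}$$

That analysis treats the entropy as an arbitrary bounded concave function, and it is not obvious that more can be gained. Strong concavity of the primal makes the dual smooth, whereas fast rates usually need a strongly convex dual. Here the dual can be flat or arbitrarily ill-conditioned, and the instance may depend on $T$. In this paper, we determine exactly when the entropy lowers the worst-case order of the regret.

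### 1.1. Our Contribution

We develop ON-MA, which keeps the EPP and rounding steps and replaces the price update. It never violates a budget. Under the assumptions of Lu et al. (2022), its regret is $O(K\log T+\sqrt{S\log(K+1)})$ (Theorem 5.1). The algorithm does not know $S$. As a function of $K$ and $T$, this bound is never worse than (1).

When $\alpha$ is at least an explicit threshold $\alpha^*$, the bound becomes $O(K\log T)$ uniformly over all instances. This is an exponential improvement in $T$. It covers single-slot high entropy matching for every $\alpha>0$.

Both terms of the bound are necessary (Theorem 5.2). In particular, no policy has worst-case regret $o(\sqrt T)$ for any $\alpha<\alpha^*$. We thus obtain the minimax regret jointly in $T$ and $K$ for every fixed $\alpha>0$ (Corollary 5.3).

## 2. Related Work

Table 1 places our results among the existing guarantees.

**Table 1.** Regret bounds for online allocation. R.P. stands for random permutation.

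| Paper | Input | Further conditions | Regret |
|---|---|---|---|
| Lu et al. (2022) | R.P. | none | $O((\sqrt K+\log T)\sqrt T)$ |
| Agrawal & Devanur (2015) | R.P. | soft budgets or linear revenue | $O(\sqrt{T\log K})$ |
| Balseiro et al. (2020) | i.i.d. | none | $O(\sqrt T)$ |
| Ma et al. (2025); Lyu (2026) | i.i.d. | dual growth, non-degeneracy | $O(\log T)$ |
| Chen & Wang (2025) | known i.i.d. | linear revenue, density conditions | $O(\log^2T)$ |
| **This paper**, $\alpha\ge\alpha^*$ | R.P. | none | $\Theta(K\log T)$ |
| **This paper**, $\alpha<\alpha^*$ | R.P. | none | $\Theta(\sqrt{T\log(K+1)})$ |

For general inputs in random order, the rate $\sqrt{T\log K}$ goes back to Kesselheim et al. (2014), Agrawal & Devanur (2015) and Gupta & Molinaro (2016). We claim no novelty for this order of the upper bound when $S=T$. The square-root lower bounds of Agrawal et al. (2014) and Arlotto & Gurvich (2019) use linear revenues, so they do not apply to a fixed $\alpha>0$. Our construction borrows a hypercube of resources from the former and a rare request type from the latter.

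Faster rates have required more structure. Bray (2025), Ma et al. (2025) and Lyu (2026) obtain logarithmic upper and lower bounds for non-degenerate i.i.d. inputs. Chen & Wang (2025) and Zhang (2026) allow degeneracy under conditions on the reward distribution. Li & Zhang (2026) obtain bounded regret for finitely many request types, with a constant that depends on the types and their probabilities. Our logarithmic bound holds for an arbitrary multiset of requests, and its constant does not depend on that multiset.

Our price update builds on the online Newton step (Hazan et al., 2007) and its discounted form (Yuan, 2020). Its regularizer first grows and then fades, which parallels the two-sided step size of Lyu (2026). The analysis uses offset symmetrization (Liang et al., 2015) and vector contraction (Maurer, 2016). The lower bounds use martingale prices, a form of information relaxation (Brown et al., 2010).

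## 3. Problem Formulation

We use the model of Lu et al. (2022). The slots have capacities $c_1\ge\dots\ge c_N>0$, and we write $C_n=c_1+\dots+c_n$. We normalize $C_N=1$, rescaling costs so that consumption is unchanged. Regret in the original units is the normalized regret times the original $C_N$.

Request $i$ has a set $E_i$ of at most $A$ candidate advertisements. Advertisement $a$ has revenue $r_{i,a}\ge0$ and cost vector $M_{i,a}\in\mathbb R_+^K$. Among the candidates are $D\ge N$ designated *null* advertisements, with zero revenue and zero cost. The model of Lu et al. always permits $D=N$. The other candidates are *regular*. We take the upper bound $A$ to be at least $D+N$.

An assignment places $N$ distinct candidates in the slots, and the candidate in slot $n$ receives $c_n$ impressions. The expected impression vectors of random assignments form the polytope
$$\mathcal Y_i=\Big\{y\in\mathbb R_+^{E_i}:\ \sum_a y_a=1,\quad \sum_{a\in I}y_a\le C_{|I|}\ \text{ whenever }|I|<N\Big\}$$
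(Rado, 1952; see also Proposition 3.1 of Lu et al., 2022). With $f_i(y)=r_i\cdot y-\alpha\sum_a y_a\log y_a$, the offline optimum is
$$R^*=\max\Big\{\sum_{i=1}^T f_i(y_i):\ y_i\in\mathcal Y_i,\ \ \sum_{i=1}^T M_i^\top y_i\le TB\Big\}.$$

At time $t$, a policy sees the current request and chooses $y_t\in\mathcal Y_t$. It displays a random assignment whose impression vector $\tilde y_t$ has conditional mean $y_t$. Write $g_t=M_t^\top y_t$ and $\tilde g_t=M_t^\top\tilde y_t$. We require $\sum_t\tilde g_t\le TB$ on every sample path, and define
$$\mathrm{Regret}=R^*-\mathbb E\sum_{t=1}^T f_t(y_t).$$

**Assumption 3.1.** The $T$ requests are arbitrary and arrive in uniformly random order. All revenues are at most $\bar r$. For each $k$ we have $B_k>0$, and every assignment consumes at most $\rho B_k$ of resource $k$, where $\rho\ge1$.

Assumption 5.2 of Lu et al. (2022) implies this with $\rho=\max\{1,\overline m/\underline b\}$. Asymptotic notation hides the fixed parameters $\alpha,c,A,D,\bar r,\rho$ and the margin parameter $\varepsilon$ introduced below.

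### 3.1. The Dual Problem

For the upper bound, rescale the resources so that $B=\mathbf 1$. Then $M_{i,a,k}\le\rho/c_1$. Put
$$F=\bar r+\alpha\log A,\qquad \Lambda=\{\lambda\ge0:\|\lambda\|_1\le3F\},\qquad P=3F\rho/c_1 .$$
We have $0\le f_i\le F$, and $M_{i,a}\cdot\lambda\in[0,P]$ for all $\lambda\in\Lambda$. Define
$$\varphi_i(\lambda)=\max_{y\in\mathcal Y_i}\big[f_i(y)-\lambda\cdot M_i^\top y\big],\qquad d_i(\lambda)=\varphi_i(\lambda)+\lambda\cdot B,$$
and let $y_i(\lambda)$ be the unique maximizer, which EPP computes.

The null advertisements give Slater's condition, so $R^*=\min_{\lambda\ge0}\sum_i d_i(\lambda)$. Fix a minimizer $\lambda^*$. Since $0\le\varphi_i\le F$, it satisfies $\lambda^*\cdot B\le F$. The unique offline optimum is $y_i^*=y_i(\lambda^*)$, and we write $g_i^*=M_i^\top y_i^*$.

### 3.2. Properties of the Primal Solution

For a nonnegative vector $x$, let $x_{[n]}$ be the largest sum of its entries over at most $n$ regular advertisements. Let $z(y)$ be the total mass that $y$ puts on null advertisements.

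**Definition 3.2.** Request $i$ is *mild* if the weights $v_a=e^{r_{i,a}/\alpha}$ satisfy $v_{[n]}/(v_{[n]}+D)\le C_n$ for all $1\le n<N$. The *margin* of $y\in\mathcal Y_i$ is
$$\sigma_i(y)=\begin{cases}\sqrt{z(y)}, & i\text{ mild},\\[2pt] \min\Big\{\sqrt{z(y)},\ \min\limits_{1\le n<N}\big(\sqrt{C_n}-\sqrt{y_{[n]}}\big)\Big\}, &\text{otherwise.}\end{cases}$$
For $\varepsilon\in(0,1/5]$, let $S_\varepsilon=\#\{i:\sigma_i(y_i^*)<3\varepsilon\}$.

A small margin means that regular advertisements nearly fill the top $n$ slots for some $n\le N$. The square root of the mass of a set is the Euclidean norm of a restriction of $\sqrt y$. Hence
$$|\sigma_i(y)-\sigma_i(y')|\le\|\sqrt y-\sqrt{y'}\|_2,\tag{2}$$
and the same inequality holds for $\sqrt{z(\cdot)}$.

**Proposition 3.3.** *If $\lambda\ge0$ and request $i$ is mild or $\sigma_i(y_i(\lambda))>0$, then $y_{i,a}(\lambda)$ is proportional to $\exp((r_{i,a}-M_{i,a}\cdot\lambda)/\alpha)$.*

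Write $\|x\|_G^2=x^\top Gx$, and define
$$H_i(y)=\sum_a y_aM_{i,a}M_{i,a}^\top,\qquad G_i=H_i(y_i^*)\,\mathbb 1\{\sigma_i(y_i^*)\ge\varepsilon\},\qquad \mu=\frac{\alpha\varepsilon^2}{9(P+2\alpha)^2},$$
$$\beta_i(\lambda)=\varphi_i(\lambda)-\varphi_i(\lambda^*)+g_i^*\cdot(\lambda-\lambda^*),\qquad \delta_i(\lambda)=\big\|\sqrt{y_i(\lambda)}-\sqrt{y_i^*}\big\|_2 .$$
We will use the bounds $\mu P^2\le\alpha\varepsilon^2/9$ and $\mu P\le1/72$.

**Proposition 3.4.** *(Curvature of a single request.) For all $\lambda,\lambda'\in\Lambda$:*

*(i) $\beta_i(\lambda)\ge\alpha\,\delta_i(\lambda)^2\ge\mu\|\lambda-\lambda^*\|_{G_i}^2$.*

*(ii) If $\sigma_i(y_i(\lambda'))\ge2\varepsilon$, then $\|\lambda-\lambda'\|^2_{H_i(y_i(\lambda'))}\le4\|\lambda-\lambda^*\|^2_{G_i}+5\beta_i(\lambda')/\mu$.*

The proofs are in Appendices A and B. The matrices $G_i$ may be singular. However, $H_i(y)$ also dominates the second moment of the consumption. A request with a margin therefore contributes curvature in every direction in which it contributes noise. This property replaces the usual growth assumptions.

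## 4. Multi-Slots Online Newton Algorithm

Set $\ell=\log(K+1)$, $\gamma=\mu/32$ and $h=K\rho^2/c_1^2$. Let $n_t=T-t+1$ be the number of remaining requests, and define
$$w_{s,t}=\frac{n_t(n_t+1)}{n_s(n_s+1)}\quad(s\le t),\qquad \Psi(\lambda)=\sum_{k=0}^K\lambda^{(k)}\log\frac{(K+1)\lambda^{(k)}}{3F}.$$
Here $\lambda^{(1)},\dots,\lambda^{(K)}$ are the coordinates of $\lambda$, and $\lambda^{(0)}=3F-\|\lambda\|_1$. On $\Lambda$ we have $0\le\Psi\le3F\ell$. By Pinsker's inequality, $\Psi$ is $1/(3F)$-strongly convex in $\|\cdot\|_1$.

**Algorithm 1: Online Newton method for Multi-slots Allocation (ON-MA)**

Input: $T$, the model parameters, and $\varepsilon\in(0,1/5]$. Set $U_0=0$. For $t=1,\dots,T$:

1. If $\sum_{s<t}\tilde g_{s,k}>T-\rho$ for some $k$, display only null advertisements from now on.
2. Set $\eta_t=\rho\sqrt{(1+U_{t-1})/\ell}$. Let $\lambda_t$ minimize over $\Lambda$ the function
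$$W_t(\lambda)=\lambda\cdot\Big(t\mathbf 1-\sum_{s<t}\tilde g_s\Big)+\eta_t\Psi(\lambda)+\frac\gamma2\Big(h\|\lambda\|_2^2+\sum_{s<t}w_{s,t}\|\lambda-\lambda_s\|^2_{\hat H_s}\Big).$$
3. Compute $y_t=y_t(\lambda_t)$ by EPP. Display an unbiased rounding of $y_t$, such as RSA, and record $\tilde g_t$.
4. Set $\chi_t=\mathbb 1\{\sigma_t(y_t)\ge2\varepsilon\}$, $\hat H_t=\chi_tH_t(y_t)$ and $U_t=U_{t-1}+1-\chi_t$.

Step 1 guarantees that no budget is exceeded.

**Fading Newton regularizer.** Each request with a margin adds a quadratic term that stabilizes the price. These terms fade as the deadline approaches, so the price reacts more strongly to any remaining surplus or deficit.

**Adaptive entropic regularizer.** A request without a margin increases $\eta_t$ instead. The square-root term of the regret therefore depends only on the number of such requests.

### 4.1. Time Complexity

Step 3 costs the same as in OG-MA. Since $w_{s,t+1}=w_{s,t}(n_t-1)/(n_t+1)$, the coefficients of $W_t$ can be updated in $O(AK^2)$ time and $O(K^2)$ memory. No past request is stored. Step 2 is a strongly convex problem in $K$ variables over a simplex, which we assume is solved exactly. It costs more than a subgradient step, but its size does not depend on $T$, $A$ or $N$.

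## 5. Regret Analysis

We first bound the regret of ON-MA and then show that the bound cannot be improved.

### 5.1. Regret Bound

**Theorem 5.1.** *Under Assumption 3.1, for every $\alpha>0$ and $\varepsilon\in(0,1/5]$, ON-MA satisfies*
$$\mathrm{Regret}\le\frac{107}{\mu}\,K(1+\log T)+38F\rho\sqrt{S_\varepsilon\log(K+1)} .$$

*Proof sketch.* A potential argument bounds the losses from mispricing and early stopping. Its main costs are $O(K\log T)$ and the quadratic terms that fade out of $W_t$. Proposition 3.4 charges those terms to the curvature of the dual. Finally, a deviation inequality shows that sampling without replacement costs $O(K/n_t)$ at time $t$, plus a term due to the low-margin requests. Appendix C gives the complete proof.

### 5.2. The Optimality of ON-MA

Let $\alpha^*=0$ if $N=1$. For $N\ge2$, let
$$\alpha^*=\bar r\Big/\log\Big(\min_{1\le n<N}\frac{D\,C_n}{n(1-C_n)}\Big).\tag{3}$$
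The minimum exceeds $1$, because $C_n\ge n/N$ and $D\ge N$.

Let $\mathfrak R(T,K,S)$ be the minimax regret over instances that satisfy Assumption 3.1 and have $S_\varepsilon\le S$. The policy may know $B$ and $S$. Thus $\mathfrak R(T,K,T)$ is the unrestricted minimax regret.

**Theorem 5.2.** *Let $\rho\ge12D$. There are constants $\kappa_0,T_0>0$, independent of $T$, $K$ and $S$, such that for all $T\ge\max\{T_0,K^3\}$:*

*(i) For every fixed $\alpha>0$, $\ \mathfrak R(T,K,0)\ge\kappa_0K\log T$.*

*(ii) If $0<\alpha<\alpha^*$, then $\mathfrak R(T,K,S)\ge\kappa_0\sqrt{S\log(K+1)}$. This holds for $K\ge2$ and every $S\le T$, and for $K=1$ and $S=T$.*

*Proof sketch.* Every nonnegative martingale of prices gives an upper bound on the revenue of all policies. For (i), we use $K$ independent price martingales with increments of order $1/(n_t+K^2)$. For (ii), the condition $\alpha<\alpha^*$ allows requests whose consumption is random but does not respond to small prices. They leave the hindsight price uncertain, and every policy misprices a rare class of responsive requests. Appendix D gives the complete proof.

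Some condition on $\rho$ is needed, since no budget can be exceeded when $\rho=1$.

**Corollary 5.3.** *For $\rho\ge12D$ and $T\ge\max\{T_0,K^3\}$,*
$$\mathfrak R(T,K,T)=\begin{cases}\Theta(K\log T), & \alpha\ge\alpha^*,\\ \Theta\big(\sqrt{T\log(K+1)}\big), & \alpha<\alpha^*.\end{cases}$$
*ON-MA attains both rates. For $\alpha\ge\alpha^*$, its $O(K\log T)$ bound holds for all $K\ge1$, $T\ge2$ and $\rho\ge1$.*

*Proof.* The condition $\alpha\ge\alpha^*$ is equivalent to
$$\frac{ne^{\bar r/\alpha}}{ne^{\bar r/\alpha}+D}\le C_n\quad\text{for all }1\le n<N.\tag{4}$$
Under (4), every request is mild. Proposition 3.3 then gives $z(y_i^*)\ge(D/A)e^{-\bar r/\alpha}$. With $\varepsilon=\frac15\sqrt{(D/A)e^{-\bar r/\alpha}}$, every instance has $S_\varepsilon=0$, and Theorem 5.1 gives $O(K\log T)$.

For $\alpha<\alpha^*$, use $S_\varepsilon\le T$ and $K\log T\le T^{1/3}\log T=O(\sqrt T)$. The lower bounds are Theorem 5.2. ∎

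**Remark 5.4.** For $N=D=10$ and position weights $c_n\propto1/n$, (3) gives $\alpha^*\approx0.61\,\bar r$. Below the threshold, Theorem 5.1 still gives $O(K\log T)$ regret on every instance with $S_\varepsilon=O(\log^2T)$.

**Remark 5.5.** Our optimality claims concern $T$, $K$ and $S$. We have not optimized the dependence on the other parameters. In particular, the choice of $\varepsilon$ in Corollary 5.3 puts a factor $Ae^{\bar r/\alpha}/D$ into the constant.

## 6. Conclusion

The minimax regret of multi-slots matching with high entropy is decided by whether the slot constraints can bind. If the entropy is strong enough to prevent this, the regret is $\Theta(K\log T)$, however degenerate the budgets are. Otherwise it is $\Theta(\sqrt{T\log(K+1)})$. One algorithm attains both rates and interpolates between them. The sharp dependence on $\alpha$ and $\rho$ remains open.

## A. Proof of Proposition 3.3

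We first show that a probability vector $y$ that is constant on null advertisements lies in $\mathcal Y_i$ whenever $y_{[n]}\le C_n$ for all $n<N$. Take $j$ regular and $j'$ null advertisements with $j+j'<N$. The regular ones have some mass $u\le C_j$, where $C_0=0$. The whole set has mass at most
$$u+(1-u)\frac{j'}{D}\le C_j+(1-C_j)\frac{j'}{N-j}\le C_{j+j'}.$$
The last step holds because the capacities are non-increasing.

Let $\hat y$ be the probability vector proportional to $\exp((r_{i,a}-M_{i,a}\cdot\lambda)/\alpha)$. It uniquely maximizes $f_i(y)-\lambda\cdot M_i^\top y$ over the whole simplex. If the request is mild, then $\hat y_{[n]}\le v_{[n]}/(v_{[n]}+D)\le C_n$. So $\hat y$ is feasible and equals $y_i(\lambda)$.

Otherwise, let $y=y_i(\lambda)$. By uniqueness, $y$ is constant on null advertisements. Its positive margin gives $y_{[n]}<C_n$ for all $n<N$. Hence $y+s(\hat y-y)\in\mathcal Y_i$ for small $s>0$. If $y\ne\hat y$, this point has a strictly larger objective, a contradiction. ∎

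## B. Proof of Proposition 3.4

We drop the index $i$.

**(i)** Let $\Delta=\lambda-\lambda^*$, $y=y(\lambda)$ and $\delta=\delta(\lambda)$. With $\mathcal L(x)=f(x)-\lambda\cdot M^\top x$, we have $\beta(\lambda)=\mathcal L(y)-\mathcal L(y^*)$.

The uniform vector is feasible and the entropy has infinite slope at zero, so $y$ has full support. First-order optimality of $y$ gives
$$\beta(\lambda)=\nabla\mathcal L(y)\cdot(y-y^*)+\alpha\,\mathrm{KL}(y^*\|y)\ge\alpha\,\mathrm{KL}(y^*\|y)\ge\alpha\delta^2 .$$

For the second inequality we may assume $\sigma(y^*)\ge\varepsilon$, since otherwise $G=0$. If $\delta\ge\varepsilon/2$, then $\mu\|\Delta\|_G^2\le\mu P^2\le\alpha\varepsilon^2/9\le\alpha\delta^2$.

If $\delta<\varepsilon/2$, then $\sigma(y)>\varepsilon/2$ by (2), so Proposition 3.3 applies to both $y$ and $y^*$. Put $z=z(y)$, $z^*=z(y^*)$ and $u_a=M_a\cdot\Delta/\alpha$. Then $y_a/z=e^{-u_a}y_a^*/z^*$, and therefore
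$$\sqrt{y_a^*}\,\big(1-e^{-u_a/2}\big)=\sqrt{y_a^*}-\sqrt{z^*/z}\,\sqrt{y_a}.$$
The vector on the right has Euclidean norm at most
$$\delta+\big|1-\sqrt{z^*/z}\big|\le\delta+\delta/\sqrt z\le3\delta/\varepsilon.$$
On the left, $|1-e^{-u_a/2}|\ge|u_a|/(2+|u_a|)\ge|M_a\cdot\Delta|/(P+2\alpha)$. Thus $\|\Delta\|_G\le3(P+2\alpha)\delta/\varepsilon$, which is the claim.

**(ii)** Let $y=y(\lambda')$ and $\delta=\delta(\lambda')$. If $\sigma(y^*)<\varepsilon$, then $\delta>\varepsilon$ by (2). The left side is then at most $P^2\le\alpha\delta^2/\mu\le\beta(\lambda')/\mu$.

Otherwise $G=H(y^*)$. Using $y_a\le2y_a^*+2(\sqrt{y_a}-\sqrt{y_a^*})^2$, we get
$$\|\lambda-\lambda'\|^2_{H(y)}\le2\|\lambda-\lambda'\|_G^2+2P^2\delta^2\le4\|\lambda-\lambda^*\|_G^2+4\|\lambda'-\lambda^*\|_G^2+\alpha\delta^2/\mu .$$
Applying (i) to the last two terms completes the proof. ∎

## C. Proof of Theorem 5.1

If $T<\rho$, the regret is at most $F\rho\le1/\mu$. We therefore assume $T\ge\rho$. Let $\tau\ge1$ be the number of rounds in which Steps 2–4 are executed. Both $\lambda_t$ and the event $\{t\le\tau\}$ are determined by the first $t-1$ rounds.

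A subscript $t$ refers to the request in position $t$, and a bar denotes an average over all requests. Write $S=S_\varepsilon$, $\Delta_t=\lambda_t-\lambda^*$ and $\beta_t=\beta_t(\lambda_t)$.

### Part 1. A deviation inequality

**Lemma C.1.** *Consider a finite family of matrices $G_i\succeq0$ and functions $\psi_i$ on a compact set $\mathcal D\subset\mathbb R^K$ such that $|\psi_i(x)-\psi_i(x')|\le L\|x-x'\|_{G_i}$. Let $i_1,\dots,i_n$ be drawn uniformly, with or without replacement. Then for every $\theta>0$,*
$$\mathbb E\sup_{x\in\mathcal D}\Big[\sum_{j=1}^n(\psi_{i_j}-\bar\psi)(x)-\theta n\|x\|^2_{\bar G}\Big]\le\frac{2L^2K}{\theta}.$$

*Proof.* It suffices to sample with replacement, by the argument of Hoeffding (1963). Draw $n$ indices with replacement, and extend their distinct values at random to an $n$-set $I$. Then $I$ is uniform, and given $I$ each draw is uniform on $I$. So a sum over $I$ is the conditional expectation of the corresponding sum over the draws. Jensen's inequality now compares any convex function of the two sums.

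By symmetrization with independent random signs $\epsilon_j$, the expectation is at most
$$\mathbb E\sup_x\Big[2\sum_j\epsilon_j\psi_{i_j}(x)-\theta n\|x\|_{\bar G}^2\Big].$$
Let $\xi$ be a standard Gaussian vector, so that $\mathbb E|\xi\cdot v|=\sqrt{2/\pi}\,\|v\|_2$. For any bounded function $\Gamma$,
$$\begin{aligned}\mathbb E_\epsilon\sup_x[2\epsilon\psi_i(x)+\Gamma(x)]&\le\tfrac12\sup_{x,x'}\big[2L\|x-x'\|_{G_i}+\Gamma(x)+\Gamma(x')\big]\\&\le\tfrac12\,\mathbb E\sup_{x,x'}\big[\sqrt{2\pi}L\,|\xi\cdot G_i^{1/2}(x-x')|+\Gamma(x)+\Gamma(x')\big]\\&=\mathbb E\sup_x\big[\sqrt{2\pi}L\,\xi\cdot G_i^{1/2}x+\Gamma(x)\big].\end{aligned}$$
The equality uses the symmetry between $x$ and $x'$ and the symmetry of $\xi$.

Apply this to each $j$ in turn, and put $\zeta=\sum_jG_{i_j}^{1/2}\xi_j$. This vector lies in the range of $\bar G$, and $\mathbb E\zeta\zeta^\top=n\bar G$. With $\bar G^+$ the pseudoinverse, we obtain the bound
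$$\mathbb E\sup_x\big[\sqrt{2\pi}L\,\zeta\cdot x-\theta n\|x\|^2_{\bar G}\big]\le\frac{\pi L^2}{2\theta n}\,\mathbb E\,\zeta^\top\bar G^+\zeta\le\frac{\pi L^2K}{2\theta}.\qquad∎$$

### Part 2. The price update and the stopping time

For $s<t$, let
$$p_{s,t}=w_{s,t-1}-w_{s,t}=\frac{2n_{t-1}}{n_s(n_s+1)},\qquad J_t=\frac\gamma2\sum_{s<t}p_{s,t}\|\lambda_t-\lambda_s\|^2_{\hat H_s}.$$
The weights $p_{s,t}$ increase in $s$ and satisfy
$$\sum_{t>s}p_{s,t}\le1,\qquad\sum_{s<t}p_{s,t}\le2,\qquad p_{t-1,t}\le2/n_t.\tag{5}$$

**Lemma C.2.**
$$\mathbb E\Big[\sum_{t\le\tau}\lambda_t\cdot(\mathbf 1-\tilde g_t)+2F(T-\tau)\Big]\le\mathbb E\Big[\sum_{t\le\tau}J_t+6F\rho\sqrt{\ell(1+U_\tau)}\Big]+\frac{3K\log(T+1)}{\gamma}+F(3\rho+K+1).$$

*Proof.* Put $V_0=0$ and
$$V_t=\min_{\lambda\in\Lambda}[W_t(\lambda)-\lambda\cdot\tilde g_t],\qquad e_t=W_t(\lambda_t)-\lambda_t\cdot\tilde g_t-V_t.$$
Since $\eta_t$ is non-decreasing and $\Psi\ge0$, comparing $W_t$ with $W_{t-1}$ at $\lambda_t$ gives $W_t(\lambda_t)\ge V_{t-1}+\lambda_t\cdot\mathbf 1-J_t$. For $t=1$ this is immediate. Summing over $t$,
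$$\sum_{t\le\tau}\lambda_t\cdot(\mathbf 1-\tilde g_t)\le V_\tau+\sum_{t\le\tau}(J_t+e_t).\tag{6}$$

*Bounding $V_\tau$.* If $\tau=T$, evaluate the objective defining $V_\tau$ at $\lambda=0$. Otherwise some resource $k$ has $\sum_{s\le\tau}\tilde g_{s,k}>T-\rho$, and we evaluate it at the vertex of $\Lambda$ that puts price $3F$ on $k$. In both cases the linear part is at most $3F\rho-3F(T-\tau)$.

Because $\sum_{s<\tau}w_{s,\tau}\le n_\tau$, the quadratic part is at most $\frac\gamma2P^2(K+T-\tau+1)$. Also $\gamma P^2\le\alpha/288\le2F$. Hence
$$V_\tau\le-2F(T-\tau)+F(3\rho+K+1)+3F\rho\sqrt{\ell(1+U_\tau)}.\tag{7}$$

*Bounding $e_t$.* Let $Q_t=hI+\sum_{s<t}w_{s,t}\hat H_s$. Strong convexity gives, for $\lambda\in\Lambda$,
$$W_t(\lambda)\ge W_t(\lambda_t)+\frac\gamma2\|\lambda-\lambda_t\|_{Q_t}^2+\frac{\eta_t}{6F}\|\lambda-\lambda_t\|_1^2 .$$
It follows that
$$e_t\le\min\Big\{\frac{\tilde g_t^\top Q_t^{-1}\tilde g_t}{2\gamma},\ \frac{3F\rho^2}{2\eta_t}\Big\}.$$
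When $\chi_t=0$, we have $\eta_t=\rho\sqrt{U_t/\ell}$. By the second bound, these rounds contribute at most $3F\rho\sqrt{\ell U_\tau}$ in total.

When $\chi_t=1$, we use the first bound. Since $\tilde y_t$ is a probability vector, $\tilde g_t\tilde g_t^\top\preceq H_t(\tilde y_t)$. So the mean of $e_t$ over the rounding is at most $\mathrm{tr}(Q_t^{-1}\hat H_t)/(2\gamma)$. This trace is at most $1$, because $\mathrm{tr}\,\hat H_t\le h$. Therefore
$$\mathrm{tr}(Q_t^{-1}\hat H_t)\le2\log\frac{\det(Q_t+\hat H_t)}{\det Q_t}.$$
We have $Q_{t+1}\succeq w_{t,t+1}(Q_t+\hat H_t)$ and $Q_\tau+\hat H_\tau\preceq(T+1)hI$. Telescoping gives
$$\sum_{t\le\tau}\log\frac{\det(Q_t+\hat H_t)}{\det Q_t}\le K\log(T+1)+K\log\frac1{w_{1,\tau}}\le3K\log(T+1).$$
These rounds thus contribute at most $3K\log(T+1)/\gamma$ in expectation. Combining with (6) and (7) proves the lemma. ∎

### Part 3. The primal performance

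Since $d_t(\lambda^*)\le2F$, we have $R^*\le\sum_{t\le\tau}d_t(\lambda^*)+2F(T-\tau)$. For $t\le\tau$ the reward is $f_t(y_t)=d_t(\lambda_t)-\lambda_t\cdot(\mathbf 1-g_t)$, and later rewards are nonnegative. In expectation, $g_t$ may be replaced by $\tilde g_t$.

Optimality of $\lambda^*$ gives $(\mathbf 1-\bar g^*)\cdot\Delta_t\ge0$, so
$$d_t(\lambda^*)-d_t(\lambda_t)\le(g_t^*-\bar g^*)\cdot\Delta_t-\beta_t .$$
Thus the regret is at most $\mathbb E\sum_{t\le\tau}[(g_t^*-\bar g^*)\cdot\Delta_t-\beta_t]$ plus the right side of Lemma C.2.

We spend half of $\sum_t\beta_t$ on that right side. First, Proposition 3.4(ii) and (5) give
$$\sum_{t\le\tau}J_t\le\frac\mu{16}\sum_{t\le\tau}\sum_{s<t}p_{s,t}\|\Delta_t\|^2_{G_s}+\frac14\sum_{t\le\tau}\beta_t.$$
Second, suppose $\chi_t=0$ and $\sigma_t(y_t^*)\ge3\varepsilon$. Then $\delta_t(\lambda_t)>\varepsilon$ by (2), so $\beta_t\ge\alpha\varepsilon^2$. Hence $U_\tau\le S+\sum_{t\le\tau}\beta_t/(\alpha\varepsilon^2)$, and
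$$6F\rho\sqrt{\ell(1+U_\tau)}\le6F\rho\sqrt\ell\,(1+\sqrt S)+\frac14\sum_{t\le\tau}\beta_t+\frac{36F^2\rho^2\ell}{\alpha\varepsilon^2}.$$
Using $3F\rho\le P$, $\ell\le K$ and the two bounds on $\mu$, the constant terms satisfy
$$F(3\rho+K+1)+6F\rho\sqrt\ell+\frac{36F^2\rho^2\ell}{\alpha\varepsilon^2}\le11F\rho K+\frac{4K}{9\mu}\le\frac K\mu.$$

Now split $g_i^*=g_i'+g_i''$, where $g_i'=g_i^*\,\mathbb 1\{\sigma_i(y_i^*)\ge\varepsilon\}$. Applying Proposition 3.4(i) to the remaining $\beta_t/2$ yields
$$\mathrm{Regret}\le\frac{97K(1+\log T)}\mu+6F\rho\sqrt{S\ell}+\mathbb E\sum_{t\le\tau}\big(X_t^{(1)}+X_t^{(2)}+X_t^{(3)}\big),\tag{8}$$
where
$$X_t^{(1)}=(g_t'-\bar g')\cdot\Delta_t-\frac\mu2\|\Delta_t\|_{G_t}^2,\qquad X_t^{(2)}=\frac\mu{16}\sum_{s<t}p_{s,t}\|\Delta_t\|^2_{G_s},\qquad X_t^{(3)}=(g_t''-\bar g'')\cdot\Delta_t.$$

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Under it, request $t$ is uniform among the $n_t$ remaining requests. Also, the requests in any fixed set of positions form a uniform sample without replacement. We apply Lemma C.1 on $\mathcal D=\Lambda-\lambda^*$, where $\|x\|_{G_i}\le P$. The suprema below are nonnegative because $0\in\mathcal D$. Hence the indicator of $\{t\le\tau\}$ can be dropped when we take their expectations.

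*The first term.* Take $\psi_i(x)=g_i'\cdot x-\frac\mu2\|x\|^2_{G_i}$. Jensen's inequality gives $|g_i'\cdot x|\le\|x\|_{G_i}$, so we may use $L=1+\mu P\le73/72$. Let $Z_t$ be the supremum in Lemma C.1 for positions $t,\dots,T$ and $\theta=\mu/4$. Then $\mathbb EZ_t\le9K/\mu$, and
$$\mathbb E_tX_t^{(1)}=\frac1{n_t}\sum_{s\ge t}(\psi_s-\bar\psi)(\Delta_t)-\frac\mu2\|\Delta_t\|^2_{\bar G}\le\frac{Z_t}{n_t}-\frac\mu4\|\Delta_t\|^2_{\bar G}.$$

*The second term.* Take $\psi_i(x)=\|x\|_{G_i}^2$, $L=2P$ and $\theta=1$. Let $Z_{j,t}$ be the supremum for positions $j,\dots,t-1$. Then $\mathbb EZ_{j,t}\le8P^2K$, and
$$\sum_{s=j}^{t-1}\|\Delta_t\|^2_{G_s}\le2(t-j)\|\Delta_t\|_{\bar G}^2+Z_{j,t}.$$
Multiply by $p_{j,t}-p_{j-1,t}\ge0$, with $p_{0,t}=0$, and sum over $j<t$. By (5),
$$X_t^{(2)}\le\frac\mu4\|\Delta_t\|^2_{\bar G}+Z_t',\qquad Z_t'\ge0,\qquad\mathbb EZ_t'\le\frac{\mu P^2K}{n_t}\le\frac K{\mu n_t}.$$
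The quadratic forms in these two estimates cancel. Therefore
$$\mathbb E\sum_{t\le\tau}\big(X_t^{(1)}+X_t^{(2)}\big)\le\frac{10K(1+\log T)}\mu.\tag{9}$$

*The third term.* At most $S$ of the vectors $g_i''\in[0,\rho]^K$ are nonzero. Pass to sampling with replacement as in Lemma C.1, symmetrize, and apply the sub-Gaussian maximal inequality to the $2K$ signed coordinates. This gives
$$\mathbb E\Big\|\sum_{s\ge t}(g_s''-\bar g'')\Big\|_\infty\le2\rho\sqrt{2\log(2K)\,n_tS/T}\le4\rho\sqrt{\ell n_tS/T}.$$
Since $\|\Delta_t\|_1\le4F$,
$$\mathbb E\sum_{t\le\tau}X_t^{(3)}\le16F\rho\sqrt{S\ell/T}\,\sum_{n=1}^Tn^{-1/2}\le32F\rho\sqrt{S\ell}.\tag{10}$$
Substituting (9) and (10) into (8) proves the theorem. ∎

## D. Proof of Theorem 5.2

We construct random instances and present them in uniformly random order. A lower bound on their expected regret is a lower bound on the worst-case regret.

In this appendix we do not rescale the budgets. We take $B=b\mathbf 1$ with $b\ge\omega_0:=1/(1+eD)$, and all regular advertisements have costs in $[1,3]^K$. Assumption 3.1 holds because $3/\omega_0\le12D\le\rho$. Every optimal dual solution lies in $\Lambda'=\{\lambda\ge0:\|\lambda\|_1\le F/\omega_0\}$.

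**Lemma D.1.** *Let the requests be adapted to a filtration $(\mathcal G_t)$ that is independent of the policy's internal randomness. Let $\hat\lambda\ge0$ be bounded and $\mathcal G_T$-measurable, and put $\hat\lambda_t=\mathbb E[\hat\lambda\mid\mathcal G_t]$. Then every policy satisfies*
$$\mathbb E\sum_tf_t(y_t)\le\mathbb E\Big[\sum_t\varphi_t(\hat\lambda_t)+T\hat\lambda\cdot B\Big].$$

*Proof.* We have $f_t(y_t)\le\varphi_t(\hat\lambda_t)+\hat\lambda_t\cdot g_t$. The rounding is unbiased and does not depend on the future, so $\mathbb E\,\hat\lambda_t\cdot g_t=\mathbb E\,\hat\lambda_t\cdot\tilde g_t=\mathbb E\,\hat\lambda\cdot\tilde g_t$. Sum over $t$ and use $\sum_t\tilde g_t\le TB$. ∎

The same proof applies if the policy is charged its fractional consumption. Allowing a bounded overshoot of the budgets adds only $O(1)$ to the bounds below.

A *light* request has a single regular advertisement, with zero revenue and cost vector $M$. It is mild, since $1/(1+D)\le c_1$. Call $x=M\cdot\lambda$ its *price*. By Proposition 3.3, its dual value and the impressions of its regular advertisement are
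$$\Phi(x)=\alpha\log(D+e^{-x/\alpha}),\qquad\omega(x)=-\Phi'(x)=\frac1{1+De^{x/\alpha}}.$$
Its margin is at least $\sqrt{1/2}>3\varepsilon$, so it does not count toward $S_\varepsilon$. We have $0<\Phi''=\omega(1-\omega)/\alpha\le1/(4\alpha)$. Fix $\nu>0$ such that $\Phi''\ge2\nu$ on $[0,3F/\omega_0]$.

### Part 1. The logarithmic bound

Let all requests be light, with $M_t=2\cdot\mathbf 1+u_t$ and $u_t$ independent and uniform on $\{\pm1\}^K$. Put
$$\lambda^\circ=\frac\alpha{4K}\mathbf 1,\qquad g_t^\circ=\omega(M_t\cdot\lambda^\circ)M_t,\qquad B=\mathbb Eg_t^\circ.$$
By symmetry $B=b\mathbf 1$. Since $M_t\cdot\lambda^\circ\le\alpha$, we have $b\ge\omega_0$.

Changing $u_{t,k}$ from $-1$ to $1$ raises the price by at most $\alpha/2$. This multiplies $\omega$ by at least $e^{-1/2}$. Hence
$$\mathbb E[u_{t,k}\,g^\circ_{t,k}]\ge\tfrac12(3e^{-1/2}-1)\,\omega_0\ge0.4\,\omega_0.\tag{11}$$

*The online revenue.* Let $\zeta=\alpha\omega_0/70$ and $m_t=n_t+K^2$. Define $Y_0=0$ and
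$$Y_{t,k}=Y_{t-1,k}+\frac{\zeta u_{t,k}}{m_t}\,\mathbb 1\Big\{|Y_{t-1,k}|\le\frac\alpha{8K}\Big\}.$$
The coordinates are independent centered martingales, with $|Y_{t,k}|\le\alpha/(4K)$ and
$$\mathbb EY_{t,k}^2\le\frac{\zeta^2}{m_t-1}\le\min\Big\{\frac{2\zeta^2}{m_t},\frac{\zeta^2}{K^2}\Big\}.$$
By Chebyshev's inequality, each indicator equals $1$ with probability at least $3/4$. As $Y_{t-1}$ is independent of request $t$, (11) gives $\mathbb E\,g_t^\circ\cdot Y_t\ge0.3\,\omega_0\zeta K/m_t$. Moreover,
$$\mathbb E(M_t\cdot Y_t)^2\le2\,\mathbb E(M_t\cdot Y_{t-1})^2+2\Big(\frac{3K\zeta}{m_t}\Big)^2\le\frac{54K\zeta^2}{m_t}.$$
Taylor's formula with $\Phi''\le1/(4\alpha)$ now yields
$$\mathbb E\varphi_t(\lambda^\circ+Y_t)\le\mathbb E\varphi_t(\lambda^\circ)-\frac K{m_t}\Big(0.3\,\omega_0\zeta-\frac{7\zeta^2}\alpha\Big)=\mathbb E\varphi_t(\lambda^\circ)-\frac{\alpha\omega_0^2K}{350\,m_t}.$$
Apply Lemma D.1 with $\hat\lambda=\lambda^\circ+Y_T\ge0$. Every policy satisfies
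$$\mathbb E\sum_tf_t(y_t)\le\mathbb E\sum_td_t(\lambda^\circ)-\frac{\alpha\omega_0^2}{350}\,K\log\frac T{2K^2}.\tag{12}$$

*The offline revenue.* For $x\in\Lambda'-\lambda^\circ$, put $\psi_t(x)=g_t^\circ\cdot x-\nu(M_t\cdot x)^2$ and $G_t=M_tM_t^\top$. Averaging over the $2^K$ request types gives $\bar\psi(x)=B\cdot x-\nu\|x\|^2_{\bar G}$. Since $\Phi''\ge2\nu$,
$$\sum_t\big[d_t(\lambda^\circ)-d_t(\lambda^\circ+x)\big]\le\sum_t(\psi_t-\bar\psi)(x)-\nu T\|x\|^2_{\bar G}.$$
Lemma C.1 with $L=1+6\nu F/\omega_0$ gives $\mathbb ER^*\ge\mathbb E\sum_td_t(\lambda^\circ)-2L^2K/\nu$.

Subtract (12) and use $T/K^2\ge T^{1/3}$. This proves (i) for large $T_0$.

### Part 2. The square-root bound

Since $\alpha<\alpha^*$, condition (4) fails for some $n<N$. Choose $x_0\in(0,\alpha]$ such that
$$\frac{ne^{(\bar r-x_0)/\alpha}}{ne^{(\bar r-x_0)/\alpha}+D}\ge C_n.$$

A *heavy* request has $n$ regular advertisements, each with revenue $\bar r$ and the same cost vector $M$. By symmetry, its optimal allocation is constant on the regular advertisements and constant on the null ones. By Appendix A and $jC_n/n\le C_j$ for $j\le n$, such an allocation is feasible exactly when its regular mass is at most $C_n$. The objective is concave in that mass. If $M\cdot\lambda\le x_0$, its unconstrained maximizer is at least $C_n$, so the request consumes exactly $C_nM$.

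*The instance.* There are $q$ groups, and each resource carries a label $k\in\{\pm1\}^q$. Group $j$ contains:

- $m$ heavy requests. Each has an independent uniform sign $u$ and costs $2+uk_j$ on a resource labelled $k$.
- $m'$ light requests, where $\sqrt m\le m'\le2\sqrt m$. Each costs $2+k_j$ on a resource labelled $k$.

Let $X_j$ be the sum of the signs in group $j$, and let $\hat\lambda$ be an optimal dual solution of the realized instance. We choose the remaining parameters so that the price $\hat x_j$ of a light request of group $j$ under $\hat\lambda$ satisfies
$$\hat x_j\ge x_0/2\ \text{ if }X_j>0,\qquad\hat x_j\le x_0/3\ \text{ if }X_j<-6\sqrt m/C_n.\tag{13}$$

*Case $K=1$ and $S=T$.* Take $q=1$, the label $+1$, $m'=\lceil\sqrt T\rceil$, $m=T-m'$ and $Tb=2C_nm$. For large $T$, we have $b\ge C_n\ge\omega_0$. At any $\lambda\le x_0/3$, the total consumption minus $Tb$ lies in $C_nX_1+[0,3m']$.

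If $X_1>0$, feasibility forces $\hat\lambda>x_0/3$. If $C_nX_1<-3m'$, the budget is slack at $\lambda=0$ and hence at every price, so $\hat\lambda=0$. Since $\hat x_1=3\hat\lambda$, (13) holds.

*Case $K\ge2$.* Take $q=\lfloor\log_2K\rfloor$ and use every label at least once. Let $b=2\omega(x_0/2)$. Fix $\kappa\in(0,1]$ with
$$3\kappa<2\min\{\omega(x_0/3)-\omega(x_0/2),\ \omega(x_0/2)-\omega(2x_0/3)\}.$$
Put $m=\lfloor\kappa S/(2q)\rfloor$ and $m'=\lceil\sqrt m\rceil$. If $m$ is below a fixed constant, then $\sqrt{S\log(K+1)}=O(\log K)$ and (ii) follows from (i). So we may assume that $m$ is large.

The groups contain at most $\kappa S$ requests in total. Complete the instance to $T$ requests with light requests of cost $2\cdot\mathbf 1$. Then $S_\varepsilon\le S$.

At any $\lambda\ge0$, the consumption of every resource is within $3\kappa T$ of $2T\omega(2\|\lambda\|_1)$. If $\|\lambda\|_1<x_0/6$, every budget is exceeded. If $\|\lambda\|_1>x_0/3$, every budget is slack. Feasibility and complementary slackness therefore give $\|\hat\lambda\|_1\in[x_0/6,x_0/3]$.

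All prices under $\hat\lambda$ are thus at most $x_0$. The consumption of a resource labelled $k$ equals a term independent of $k$ plus $\sum_jk_jI_j$, where $I_j\in C_nX_j+[0,m']$. By complementary slackness, $\hat\lambda$ is supported on resources of maximal consumption. These have $k_j=\operatorname{sign}I_j$ whenever $I_j\ne0$. So $\hat x_j=3\|\hat\lambda\|_1$ if $I_j>0$, and $\hat x_j=\|\hat\lambda\|_1$ if $I_j<0$. This proves (13).

*The regret.* Let $\mathcal G_0$ reveal the arrival order of the requests but not their signs. Let $\mathcal G_t$ also reveal the signs seen up to time $t$. Strong duality gives $R^*=\sum_t\varphi_t(\hat\lambda)+T\hat\lambda\cdot B$. By Lemma D.1, convexity of $\varphi_t$, and $\Phi''\ge2\nu$,
$$\mathbb E\,\mathrm{Regret}\ge\sum_t\mathbb E\big[\varphi_t(\hat\lambda)-\varphi_t(\hat\lambda_t)\big]\ge\nu\,\mathbb E\sum_{t\text{ light}}\mathrm{Var}(M_t\cdot\hat\lambda\mid\mathcal G_t).$$

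Fix a light request of group $j$. With probability at least $1/2$, at most $m/2$ heavy requests of its group precede it. Given this, Chebyshev's inequality shows that their signs sum to at most $\sqrt m$ in absolute value with probability at least $1/2$.

On this event at least $m/2$ signs remain hidden. By the central limit theorem, for large $m$ each of the two events in (13) has conditional probability at least a constant $p_0>0$. Comparing $\hat x_j$ with a conditionally independent copy shows that its conditional variance is at least $p_0^2(x_0/6)^2$.

Summing over the $qm'$ light requests in the groups gives
$$\mathbb E\,\mathrm{Regret}\ge\frac{\nu p_0^2x_0^2}{144}\,q\sqrt m=\Omega\big(\sqrt{S\log(K+1)}\big).\qquad∎$$
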